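# Sharp Worst-Case Convergence Rates for the SIS Model over Directed Graphs: A Spanning Tree Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over a strongly connected digraph, the endemic state of the $n$-intertwined Markov model attracts every nonzero solution. We determine the worst-case speed and robustness of convergence over every digraph. Suppose that the curing rates are at least $\delta$, the ratios of infection to curing rates are at most $L\ge2$, and the initial state dominates $r$ times the maximal equilibrium. Allow the rates to fluctuate by a relative amount $\varepsilon$, and allow external infection of relative size $\eta$. At every node reachable from a cycle, the largest possible distance from that equilibrium at time $t$, over all such rates and edge weights, is
$$
\min\Big\{1,\ \frac{1+\ln(1/r)}{\delta t}+\varepsilon+\sqrt\eta\Big\}^{2^{1-\kappa}},
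$$
up to factors depending only on $n$ and $L$. Here $\kappa$ is the largest number of disjoint cycles that can be strung along a path ending at the node. The upper bound needs no connectivity assumption, no lower bound on the edge weights, and no separation from the epidemic threshold. The lower bound holds even when all edge weights are positive and the basic reproduction number exceeds one.

## 1. Introduction

The $n$-intertwined Markov model [16], a form of the multi-group susceptible-infected-susceptible (SIS) model of Lajmanovich and Yorke [10], describes a recurrent infection on a network. Its long-run behavior is governed by the basic reproduction number $\mathcal R_0$. The infection disappears if $\mathcal R_0\le1$, and an endemic equilibrium exists if $\mathcal R_0>1$.

To use an equilibrium as a prediction, one must know how long the transient lasts and how much a modeling error matters. Edge weights are rarely known accurately, so the most useful estimates hold for all weights compatible with the topology. This paper finds estimates of this kind that have the optimal order for every digraph.

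### Literature review

Global stability of the endemic state over strongly connected digraphs goes back to [10]; see also [6]. Our starting point is the work of Khanafer, Başar, and Gharesifard [9]. They proved this result with a diagonal quadratic Lyapunov function, established local exponential stability, and treated weakly connected digraphs through input-to-state stability. Delmas, Lefki, and Zitt [4] later described all equilibria and their basins of attraction, without irreducibility and in infinite dimensions. These theorems give no rate that is uniform in the parameters.

Uniform rates are known for symmetric networks. Persoons, Sensi, Prasse, and Van Mieghem [12] conjectured that, with unit curing rates, the average infection probability started from the all-infected state stays within $1/(1+t)$ of its limit. This was proved in the preprint [1], for which we rely on the account in [13]. According to that account, [1] also gives numerical counterexamples for directed networks. We determine which power of $t$ replaces $1/t$ on each digraph.

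The closest results on directed structures concern branching processes. The solution started from the all-infected state is the vector of survival probabilities of a multitype birth and death process. For a *fixed* decomposable branching process, a chain of $k$ critical classes gives survival probabilities of order $t^{-2^{1-k}}$; see Foster and Ney [7] and Ogura [11]. Repeated square roots also govern error propagation in monotone polynomial equations [5, 15] and appear in tail bounds for recursive programs [2]. Our lower bounds use this known mechanism.

The upper bounds in those works follow the strongly connected components (SCCs) of one given system, and their constants depend on that system. In [2, Theorem 7] and [15, Theorem 2], the constants diverge as the smallest positive coefficient tends to zero. A uniform bound has to cover weights on many different scales, for which the decomposition into SCCs gives too little information.

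### Statement of Contributions

We assume a lower bound on the curing rates and an upper bound on the ratios of infection to curing rates. Under these assumptions, we make three contributions.

1. We bound the distance of a supersolution from the maximal equilibrium in terms of its residual (Theorem 1). The exponent depends only on the digraph, and the constant does not deteriorate when weights become small.
2. We strengthen the global stability theorems of [9] to an explicit estimate over arbitrary digraphs. It allows time-varying disturbances and applies to initial states that dominate a positive multiple of the maximal equilibrium (Theorem 2). Without disturbances, it extends to all nonzero initial states (Corollary 2).
3. For every digraph and every node reachable from a cycle, we show that this estimate has the exact worst-case order, jointly in time, initial state, and disturbance sizes (Theorem 3). We do not claim that the dependence of the constants on $n$ and $L$ is optimal.

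### Organization

Section 2 fixes notation and defines the graph invariant. Section 3 presents the model. Section 4 proves the upper bounds, and Section 5 proves the matching lower bounds. Section 6 gives examples, and Section 7 concludes. The Appendix contains the spanning tree lemma behind Theorem 1.

## 2. Mathematical Preliminaries

Let $[n]=\{1,\dots,n\}$. For vectors and matrices, $x\preceq y$ means that every entry of $y-x$ is nonnegative, and $x\ll y$ means that every entry is positive. The all-ones vector is $\mathbf 1$. We write $X=\operatorname{diag}(x)$, $P=\operatorname{diag}(p)$, and so on. The spectral radius of $M$ is $\rho(M)$, and $M_S$ is its principal submatrix indexed by $S$.

A Lipschitz vector field $F$ on $[0,1]^n$ is *cooperative* if $F_j$ is nondecreasing in $x_l$ whenever $l\ne j$. We use the following comparison principle [14, 17]. Suppose that $x$ and $y$ are absolutely continuous with values in $[0,1]^n$, that $\dot x\preceq F(x)$ and $\dot y\succeq F(y)$ almost everywhere, and that $x(0)\preceq y(0)$. Then $x(t)\preceq y(t)$ for $t\ge0$.

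In particular, if $[0,1]^n$ is forward invariant, the solution of $\dot x=F(x)$ started at $\mathbf 1$ is nonincreasing and dominates every $z\in[0,1]^n$ with $F(z)\succeq0$.

### Matrix Theory

Let $M$ be a nonnegative matrix indexed by a finite set $U$, with row sums at most one. Adjoin a state $\partial$ and set $M(j,\partial)=1-\sum_{l\in U}M(j,l)$. For $S\subseteq U$, a map $\tau:S\to U\cup\{\partial\}$ is *acyclic* if every orbit of $\tau$ leaves $S$. Its weight is $\omega(\tau)=\prod_{j\in S}M(j,\tau(j))$.

**Proposition 1 (Matrix tree theorem [3]).** *For every $S\subseteq U$, $\det(I-M_S)$ is the sum of the weights of the acyclic maps on $S$.*

Empty products and empty determinants equal one.

### Graph Theory

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a digraph with $\mathcal V=[n]$. Paths and cycles are directed and have no repeated nodes. A path may consist of one node. Loops are allowed and count as cycles.

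**Definition 1.** A *$q$-chain ending at $i$* consists of a path $\gamma$ ending at $i$ and $q$ pairwise node-disjoint cycles, each of which meets $\gamma$ in a segment. That is, the nodes that a cycle shares with $\gamma$ form a nonempty consecutive block of $\gamma$, and the edges of $\gamma$ within this block belong to the cycle. Let $\kappa_i$ be the largest $q$ for which such a chain exists, and set
$$
\alpha_i=2^{\,1-\max\{\kappa_i,1\}} .
$$

We have $\kappa_i\ge1$ exactly when $i$ is reachable from a cycle. Also $\kappa_i\le n$, and $\kappa_i\le\lfloor n/2\rfloor$ if there are no loops.

## 3. The $n$-Intertwined Markov Model

Let $A\succeq0$ be a weighted adjacency matrix, with $a_{jl}=0$ if $(j,l)\notin\mathcal E$. Let $D=\operatorname{diag}(\delta_j)$ and $B=\operatorname{diag}(\beta_j)$ contain the positive curing and infection rates. With $W=A^TB$, the infection probabilities $p\in[0,1]^n$ satisfy
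$$
\dot p=-Dp+(I-P)Wp. \tag{1}
$$
Set $K=D^{-1}W$, so that $\mathcal R_0=\rho(K)$. Note that $k_{jl}>0$ only if $(l,j)\in\mathcal E$.

Fix $\delta>0$ and $L\ge2$. We call the parameters *admissible* if
$$
\delta_j\ge\delta\quad\text{and}\quad k_{jl}\le L\qquad\text{for all }j,l.
$$
Edge weights may be arbitrarily small or zero. Throughout,
$$
N=n+1,\qquad \Gamma=(N^2L)^n .
$$

### 3.1 The Maximal Equilibrium State

Define the *residual*
$$
f_K(x)=x-(I-X)Kx .
$$
Then (1) reads $\dot p=-Df_K(p)$. The solution started at $\mathbf 1$ decreases to an equilibrium, denoted by $p^\star=p^\star(K)$. If $K$ is irreducible and $\mathcal R_0>1$, this is the strong endemic state of [9]. The next facts are standard, and we include their proof for completeness.

**Lemma 1.** *The following statements hold.*

*(i) $p^\star\ll\mathbf 1$, and $z\preceq p^\star$ whenever $z\in[0,1]^n$ and $f_K(z)\preceq0$. In particular, $p^\star$ depends only on $K$ and is nondecreasing in $K$.*

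*(ii) $\rho((I-P^\star)K)\le1$.*

*(iii) If $\rho(K)\le1$, then $p^\star=0$.*

*Proof.* If $x_j=1$, then $f_K(x)_j=1$. Hence $p^\star\ll\mathbf 1$. The rest of (i) follows from the comparison principle.

For (ii), it suffices to consider each diagonal block $S$ given by an SCC of the digraph of positive entries of $K$. If $p_l^\star>0$ and $k_{jl}>0$, then $p^\star_j>0$. Thus $p^\star_S\gg0$ or $p_S^\star=0$. In the first case, $(I-P^\star_S)K_Sp^\star_S\preceq p^\star_S$, which gives the bound. In the second case, suppose that $\rho(K_S)>1$. A small positive multiple $z$ of the Perron vector of $K_S$, extended by zero, then satisfies $f_K(z)\preceq0$. This contradicts (i).

For (iii), if $p^\star$ has nonempty support $S$, then $K_Sp^\star_S\gg p_S^\star$, and so $\rho(K)>1$. ∎

### 3.2 The Model with Disturbances

For $\varepsilon,\eta\in[0,1]$, consider
$$
\dot p_j=-\hat\delta_j(t)p_j+(1-p_j)\Big(\sum_l\hat w_{jl}(t)p_l+u_j(t)\Big),\qquad j\in[n]. \tag{2}
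$$
The coefficients are measurable and satisfy
$$
|\hat\delta_j(t)-\delta_j|\le\varepsilon\delta_j,\qquad |\hat w_{jl}(t)-w_{jl}|\le\varepsilon w_{jl},\qquad 0\le u_j(t)\le\eta\delta_j .
$$
We call such a choice an *$(\varepsilon,\eta)$-disturbance*. The cube $[0,1]^n$ is forward invariant, and all initial states are taken in it. The case $\varepsilon=\eta=0$ is (1). The symbol $p^\star$ always refers to the undisturbed model.

## 4. Convergence Rates of Epidemic Dynamics over Directed Graphs

### 4.1 An Error Bound for the Maximal Equilibrium

Our first result concerns states above $p^\star$ with nonnegative residual. If such a state is far from $p^\star$ at node $i$, then some node has a large residual. It is essential later that *one* node satisfies all three inequalities below.

**Theorem 1.** *Let the parameters be admissible. Suppose that $p^\star\preceq x\ll\mathbf 1$ and $f:=f_K(x)\succeq0$. Let $y=x-p^\star$, let $i$ be a node with $y_i>0$, and put $a=(y_i/\Gamma^2)^{1/\alpha_i}$. Then there is a node $m$ with $y_m>0$ such that*
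$$
f_m\ \ge\ \max\big\{\,y_m^2/\Gamma,\ \ \Gamma a^2,\ \ a\,x_m\,\big\}. \tag{3}
$$

*Proof.* Multiply $x_j=(1-x_j)(Kx)_j+f_j$ by $1-p_j^\star$. Multiply $p_j^\star=(1-p^\star_j)(Kp^\star)_j$ by $1-x_j$. Subtracting the results gives
$$
y_j=(1-x_j)(1-p_j^\star)(Ky)_j+(1-p_j^\star)f_j .
$$
On $U=\{j:y_j>0\}$, the numbers
$$
M(j,l)=(1-x_j)(1-p^\star_j)\frac{k_{jl}y_l}{y_j},\qquad M(j,\partial)=(1-p_j^\star)\frac{f_j}{y_j}
$$
are therefore nonnegative and sum to one for each $j$. The matrix $(I-X_U)^{-1}M$ is similar to $((I-P^\star)K)_U$, so its spectral radius is at most one by Lemma 1(ii). Also $0<y_j\le x_j<1$ on $U$.

Lemma A.1 now provides distinct nodes $i=j_0,\dots,j_h$ in $U$, an integer $0\le q\le\kappa_i$, and indices $0\le s_1<\dots<s_{q+1}=h+1$. Write
$$
j_{h+1}=\partial,\qquad m=j_h,\qquad b_\nu=j_{s_\nu},\qquad \Pi(s,s')=\prod_{k=s}^{s'-1}M(j_k,j_{k+1}).
$$
The conclusions of that lemma are
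$$
\Pi(0,s_1)\ge N^{-n},\qquad \Pi(s_\nu,s_{\nu+1})\ge N^{-2n}x_{b_\nu}\ \ (\nu\in[q]),\qquad M(m,\partial)\ge N^{-2n}x_m. \tag{4}
$$

We next bound these products from above. Since $f\succeq0$, we have $(1-x_j)k_{jl}\le x_j/x_l$ on $U$. Hence
$$
M(j,l)\le\min\Big\{L,\frac{x_j}{x_l}\Big\}\frac{y_l}{y_j},\qquad M(j,\partial)\le\frac{f_j}{y_j}.
$$
The products telescope. For $0\le s\le s'\le h$, we obtain
$$
\Pi(s,s')\le L^n\frac{y_{j_{s'}}}{y_{j_s}},\qquad \Pi(s,h+1)\le\min\Big\{L^n,\frac{x_{j_s}}{x_m}\Big\}\frac{f_m}{y_{j_s}}. \tag{5}
$$

The last inequality in (4) gives $f_m\ge N^{-2n}x_my_m\ge y_m^2/\Gamma$. This is the first bound in (3).

Suppose that $q=0$. Then $s_1=h+1$, and (4) and (5) give $f_m\ge y_i/\Gamma\ge\Gamma a$. The other two bounds follow because $a\le1$ and $x_m\le1$.

Suppose that $q\ge1$. Using $x\succeq y$ in (4) and (5), we find
$$
\frac{y_{b_1}}{\Gamma}\ge\frac{y_i}{\Gamma^2},\qquad \frac{y_{b_{\nu+1}}}{\Gamma}\ge\Big(\frac{y_{b_\nu}}{\Gamma}\Big)^2\quad(1\le\nu<q).
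$$
Since $q\le\kappa_i$, it follows that $y_{b_q}/\Gamma\ge(y_i/\Gamma^2)^{2^{q-1}}\ge a$. For the final segment, (4) and (5) give
$$
N^{-2n}x_{b_q}\le\min\Big\{L^n,\frac{x_{b_q}}{x_m}\Big\}\frac{f_m}{y_{b_q}} .
$$
The first term of the minimum yields $f_m\ge y_{b_q}^2/\Gamma\ge\Gamma a^2$. The second yields $f_m\ge x_my_{b_q}/\Gamma\ge ax_m$. ∎

The third inequality in (3) has the following immediate consequence.

**Corollary 1.** *Let the parameters be admissible and let $\sigma\ge0$. If $p^\star\preceq x\ll\mathbf 1$ and $0\preceq f_K(x)\preceq\sigma x$, then $x_i-p_i^\star\le\Gamma^2\sigma^{\alpha_i}$ for every $i$.*

### 4.2 Global Convergence and Robustness

**Theorem 2.** *Let $\mathcal G$ be any digraph, and let the parameters be admissible. Let $p$ solve (2) with an $(\varepsilon,\eta)$-disturbance, and suppose that $p(0)\succeq rp^\star$ for some $r\in(0,1]$. Then, for every node $i$ and every $t>0$,*
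$$
|p_i(t)-p_i^\star|\le\Gamma^2\Big(\frac{7n+\ln(1/r)}{\delta t}+8\varepsilon+\sqrt\eta\Big)^{\alpha_i}. \tag{6}
$$

*Proof.* We may assume that the expression in parentheses is less than one, since otherwise (6) is trivial.

*Bound from above.* Let $x(\cdot)$ solve the cooperative system
$$
\dot x=-(1-\varepsilon)Dx+(I-X)\big((1+\varepsilon)Wx+\eta D\mathbf 1\big),\qquad x(0)=\mathbf 1 .
$$
By comparison, $x$ is nonincreasing and dominates both $p$ and $p^\star$. Since $\dot x(0)\ll0$, we have $x(s)\ll\mathbf 1$ for $s>0$. The residual $f=f_K(x)$ satisfies
$$
f=-D^{-1}\dot x+\varepsilon x+(I-X)(\varepsilon Kx+\eta\mathbf 1)\succeq0 .
$$
In particular $(I-X)Kx\preceq x$, and so
$$
-\dot x_j/\delta_j\ge f_j-2\varepsilon x_j-\eta\qquad\text{for all }j. \tag{7}
$$

Put $y=x-p^\star$ and $a=(y_i(t)/\Gamma^2)^{1/\alpha_i}$. We claim that
$$
a\le\max\{8\varepsilon,\ \sqrt\eta,\ 7n/(\delta t)\}. \tag{8}
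$$
Assume that $a>\max\{8\varepsilon,\sqrt\eta\}$. For each $s\in(0,t]$, we have $y_i(s)\ge y_i(t)$. Theorem 1 therefore gives a node $m$, depending on $s$, at which (3) holds with this fixed value of $a$. At that node, $2\varepsilon x_m\le ax_m/4\le f_m/4$. Since $\Gamma\ge4$, also $\eta\le a^2\le f_m/4$. From (7) and (3),
$$
-\dot y_m\ge\frac{\delta f_m}{2}\ge\frac{\delta}{4\Gamma}\big(y_m^2+\Gamma^2a^2\big).
$$

Consider the Lyapunov function
$$
V(y)=\sum_{j=1}^n\arctan\frac{y_j}{\Gamma a},
$$
which takes values in $[0,n\pi/2]$. Every $y_j$ is nonincreasing. Keeping only the term with index $m$, we obtain
$$
\frac{d}{ds}V(y(s))\le\frac{\Gamma a\,\dot y_m}{y_m^2+\Gamma^2a^2}\le-\frac{\delta a}{4},\qquad 0<s\le t .
$$
Integration gives $a\le2\pi n/(\delta t)$, which proves (8). Since $p_i(t)-p^\star_i\le y_i(t)=\Gamma^2a^{\alpha_i}$, one half of (6) follows.

*Bound from below.* Set
$$
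\sigma=2\varepsilon+\frac{\ln(1/r)}{\delta t}<1,\qquad v=p^\star((1-\sigma)K).
$$
By Lemma 1(i), $v\preceq p^\star$. The solution of (2) satisfies $\dot p\succeq F(p)$ for the cooperative field
$$
F(z)=-(1+\varepsilon)Dz+(1-\varepsilon)(I-Z)Wz .
$$
For $s\in[0,t]$, let $\theta(s)=r^{1-s/t}\le1$. Using $(1-v_j)(Kv)_j=v_j/(1-\sigma)$, we get
$$
F_j(\theta v)\ge\delta_j\theta v_j\Big(\frac{1-\varepsilon}{1-\sigma}-1-\varepsilon\Big)\ge\delta(\sigma-2\varepsilon)\theta v_j=\dot\theta v_j .
$$
Since $p(0)\succeq\theta(0)v$, comparison gives $p(t)\succeq v$. Finally, $f_{(1-\sigma)K}(p^\star)=\sigma p^\star$. Corollary 1, applied to the matrix $(1-\sigma)K$, yields
$$
p_i^\star-p_i(t)\le p_i^\star-v_i\le\Gamma^2\sigma^{\alpha_i}.\qquad ∎
$$

For the undisturbed model, the assumption on $p(0)$ can be removed. Given $p(0)\ne0$, let $R$ be the set of nodes reachable from its support along edges of positive weight, including the support itself. Let $K^R$ agree with $K$ on $R\times R$ and vanish elsewhere. Put $\Lambda=\max_j(\delta_j+\sum_lw_{jl})$. Let $b$ and $w$ be the smallest positive entries of $p(0)$ and $W$, respectively, with $w=\Lambda$ if $W=0$.

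**Corollary 2.** *Let the parameters be admissible, and let $p$ solve (1) with $p(0)\neq0$. Set $r=be^{-1}(w/(n\Lambda))^{n-1}$. Then, for every $i$ and every $t\ge2/\delta$,*
$$
|p_i(t)-p_i^\star(K^R)|\le\Gamma^2\Big(\frac{14n+2\ln(1/r)}{\delta t}\Big)^{\alpha_i}.
$$

*Proof.* The solution vanishes outside $R$, so it also solves the model with matrix $K^R$. From $\dot p\succeq(W-\Lambda I)p$, we get $p(1/\Lambda)\succeq e^{-1}e^{W/\Lambda}p(0)$. A node $j\in R$ lies at some distance $d\le n-1$ from the support. Therefore
$$
p_j(1/\Lambda)\ge\frac{b}{e\,d!}\Big(\frac w\Lambda\Big)^d\ge r .
$$
Hence $p(1/\Lambda)\succeq rp^\star(K^R)$. Apply Theorem 2 from time $1/\Lambda\le1/\delta\le t/2$. ∎

**Remark 1.** If $K$ is irreducible, then $R=\mathcal V$, and Corollary 2 adds an explicit rate to the global convergence proved in [9, 10]. For reducible $K$, it adds a rate to the finite-dimensional case of the convergence theorem in [4].

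For a fixed irreducible $K$ with $\mathcal R_0>1$, convergence is eventually exponential [9]. The next section shows that, uniformly over the admissible parameters, the algebraic rate in (6) cannot be improved.

## 5. Sharpness of the Rates over Directed Graphs

Fix a node $i$ with $\kappa:=\kappa_i\ge1$, and write $\alpha=\alpha_i$. Choose a $\kappa$-chain ending at $i$, with path $\gamma$ and cycles $C_1,\dots,C_\kappa$ in the order in which $\gamma$ meets them. Discard the part of $\gamma$ before $C_1$, and let $\mathcal H$ be the union of the remaining path and the cycles.

Contracting the cycles turns $\mathcal H$ into a path. Hence the SCCs of $\mathcal H$ are these cycles and single nodes. No edge of $\mathcal H$ enters $C_1$ from outside.

Let $K^0$ have $(j,l)$ entry $1$ if $(l,j)$ is an edge of $\mathcal H$, and $0$ otherwise. Then $\rho(K^0)=1$, so $p^\star(K^0)=0$. The following lemma is a version of the square-root mechanism of [5, 7].

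**Lemma 2.** *Let $z\in[0,1)^n$ satisfy $f_{K^0}(z)\succeq0$, and suppose that $z_j\ge s\ge0$ on $C_1$. Then $z_i\ge s^\alpha/(4n^2)$.*

*Proof.* Let $\varphi(\zeta)=\zeta/(1+\zeta)$, whose $k$-th iterate is $\varphi^k(\zeta)=\zeta/(1+k\zeta)$. The hypothesis says that $z_j/(1-z_j)\ge(K^0z)_j$. In particular, $z_j\ge\varphi(z_l)$ for every edge $(l,j)$ of $\mathcal H$.

For $2\le\nu\le\kappa$, let $e_\nu$ be the first node of $\gamma$ on $C_\nu$, and let $o_{\nu-1}$ be its predecessor on $\gamma$. Put $o_\kappa=i$. Following $\gamma$ from $C_1$ gives $z_{o_1}\ge\varphi^{n-1}(s)\ge s/n$.

Fix $\nu\ge2$, and write $z_{e_\nu}=\varphi(\zeta)$. Going around $C_\nu$, we see that the predecessor of $e_\nu$ on $C_\nu$ has value at least $\varphi^n(\zeta)\ge\zeta-n\zeta^2$. This predecessor differs from $o_{\nu-1}$. The hypothesis at $e_\nu$ therefore gives
$$
\zeta\ge\zeta-n\zeta^2+z_{o_{\nu-1}} .
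$$
Thus $\zeta\ge\sqrt{z_{o_{\nu-1}}/n}$. Following $\gamma$ from $e_\nu$ to $o_\nu$, we obtain
$$
z_{o_\nu}\ge\varphi^n(\zeta)\ge\frac{\sqrt{z_{o_{\nu-1}}}}{2n}.
$$
Equivalently, $4n^2z_{o_\nu}\ge(4n^2z_{o_{\nu-1}})^{1/2}$. Since $4n^2z_{o_1}\ge s$, the lemma follows by induction. ∎

Let $E_i(t,r,\varepsilon,\eta)$ be the supremum of $|p_i(t)-p_i^\star|$ over all admissible parameters on $\mathcal G$, all $(\varepsilon,\eta)$-disturbances, and all initial states $p(0)\succeq rp^\star$.

**Theorem 3.** *There is a constant $c>0$, depending only on $n$ and $L$, with the following property. For every digraph $\mathcal G$ on $n$ nodes, every node $i$ with $\kappa_i\ge1$, and all $t>0$, $r\in(0,1]$, and $\varepsilon,\eta\in[0,1]$,*
$$
c\,\Theta^{\alpha_i}\le E_i(t,r,\varepsilon,\eta)\le 8n\Gamma^2\,\Theta^{\alpha_i},\qquad
\Theta=\min\Big\{1,\ \frac{1+\ln(1/r)}{\delta t}+\varepsilon+\sqrt\eta\Big\}.
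$$
*The same bounds hold if the supremum is restricted to parameters with $\mathcal R_0>1$ and a positive weight on every edge of $\mathcal G$.*

*Proof.* The upper bound follows from Theorem 2. For the lower bound, take $D=B=\delta I$, so that $K=A^T$. Define
$$
T_1=\min\Big\{1,\frac1{\delta t}\Big\},\quad T_2=\varepsilon,\quad T_3=\sqrt\eta,\quad T_4=\min\Big\{1,\frac{\ln(1/r)}{\delta t}\Big\}.
$$
Since $\Theta\le4\max_kT_k$, it suffices to produce an error of order $T_k^\alpha$ for each $k$.

*(i) The terms $T_1,T_2,T_3$.* Take $K=K^0$ and $p(0)=\mathbf 1$. Use the constant disturbance $\hat\delta_j=\delta$, $\hat w_{jl}=(1+\varepsilon)w_{jl}$, $u_j=\eta\delta$. The solution is nonincreasing, which implies $f_{K^0}(p(t))\succeq0$. Also $p(t)\ll\mathbf 1$.

All coordinates on $C_1$ equal the solution of
$$
\dot\xi=\delta\big[-\xi+(1-\xi)((1+\varepsilon)\xi+\eta)\big],\qquad\xi(0)=1 .
$$
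The function $1/(1+\delta t)$ and the constants $\varepsilon/2$ and $\sqrt\eta/2$ are subsolutions of this equation. Hence $\xi(t)\ge\frac12\max\{T_1,T_2,T_3\}$. Since $p^\star=0$, Lemma 2 gives
$$
p_i(t)-p_i^\star\ge\frac{\max\{T_1,T_2,T_3\}^\alpha}{8n^2}.
$$

*(ii) The term $T_4$.* Put $\theta=(8n^2\Gamma^2)^{-1/\alpha}$. If $r>\theta^2$, then $T_4\le2^n\ln(8n^2\Gamma^2)\,T_1$, and case (i) suffices. Assume that $r\le\theta^2$.

For $s\in(0,1/4]$, obtain $K^s$ from $K^0$ by changing the weights on $C_1$ to $1/(1-s)$. Let $z^s=p^\star(K^s)$. Then $z^s$ equals $s$ on $C_1$. The residual $f_{K^0}(z^s)$ equals $s^2$ on $C_1$ and zero elsewhere, so $0\preceq f_{K^0}(z^s)\preceq sz^s$. Lemma 2 and Corollary 1 give
$$
\frac{s^\alpha}{4n^2}\le z^s_i\le\Gamma^2s^\alpha. \tag{9}
$$
Moreover, $f_{K^{\theta s}}(\theta z^s)\preceq0$. Indeed, this residual vanishes on $C_1$, and at every other node
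$$
(1-\theta z_j^s)\,\theta(K^0z^s)_j\ge\theta(1-z^s_j)(K^0z^s)_j=\theta z_j^s .
$$
By Lemma 1(i), $\theta z^s\preceq z^{\theta s}$.

Now choose $s=T_4/4$, and let $p$ solve (1) with $K=K^s$ and $p(0)=rz^s$. The coordinates on $C_1$ are equal, and their logarithmic derivative is at most $\delta s/(1-s)\le2\delta s$. Throughout $[0,t]$, they are therefore at most
$$
rs\,e^{2\delta st}\le\sqrt r\,s\le\theta s .
$$
The remaining coordinates thus form a subsolution of the system in which the coordinates on $C_1$ are frozen at $\theta s$. The restriction of $z^{\theta s}$ is an equilibrium of that system, and $p(0)\preceq\theta z^s\preceq z^{\theta s}$. By comparison, $p(t)\preceq z^{\theta s}$. Using (9), we obtain
$$
p_i^\star-p_i(t)\ge\frac{s^\alpha}{4n^2}-\Gamma^2(\theta s)^\alpha=\frac{s^\alpha}{8n^2}\ge\frac{T_4^\alpha}{32n^2}.
$$

*(iii) Positive weights and $\mathcal R_0>1$.* In either construction, add $\lambda\in(0,1/2]$ to the weight of every edge of $\mathcal G$, and call the resulting matrix $K_\lambda$. Its entries are at most $2\le L$. The cycle $C_1$ shows that $\rho(K_\lambda)\ge1+\lambda$.

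As $\lambda\downarrow0$, the vectors $p^\star(K_\lambda)$ decrease to an equilibrium for $K$ that dominates $p^\star(K)$. By maximality, this limit is $p^\star(K)$. Use the initial state $\mathbf 1$ in case (i) and $rp^\star(K_\lambda)$ in case (ii). By continuous dependence on $[0,t]$, the error for small $\lambda$ is at least half of the error found above. ∎

## 6. Examples

**Networks with a uniform $1/t$ law.** Let $\mathcal G$ be strongly connected with $n\ge2$. Two node-disjoint cycles, together with a shortest path from one to the other, form a $2$-chain. By Theorem 3, for each fixed $r$ we therefore have $\max_iE_i(t,r,0,0)=O(1/t)$ if and only if $\mathcal G$ has no two node-disjoint cycles. The directed ring is an example.

**Dense networks and multi-group models.** For the complete loopless digraph with $n\ge2$, we have $\kappa_i=\lfloor n/2\rfloor$. To see this, place $2$-cycles on consecutive pairs of a Hamiltonian path ending at $i$. The worst-case rate is $t^{-2^{1-\lfloor n/2\rfloor}}$, although the digraph has only one SCC. If every node of a digraph has a loop, as in models with transmission within each group, then $\kappa_i$ is the number of nodes on a longest path ending at $i$.

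**A doubly exponential transient.** Let $n$ be a multiple of four, and set $\delta_j=\beta_j=1$ and $p(0)=\mathbf 1$. On the bidirected path with nodes $1,\dots,n$, give weight $1$ to the edges $(j,j+1)$ and $(2\nu,2\nu-1)$. Give weight $\lambda$ to the edges $(2\nu+1,2\nu)$.

For $\lambda=0$, we have $p^\star=0$ and $p_1=p_2=1/(1+t)$. The argument of Lemma 2, for cycles of length two, shows that $p_{2\nu-1}$ and $p_{2\nu}$ are both at least $\frac14\sqrt{p_{2\nu-2}}$ when $\nu\ge2$. By induction, both are at least $\frac1{16}(1+t)^{-2^{1-\nu}}$. As long as $1+t\le2^{2^{n/4}}$, the last $n/2$ nodes thus have infection probability at least $1/32$.

For small $\lambda>0$, the network is strongly connected and $\mathcal R_0>1$. The continuity argument in the proof of Theorem 3 gives
$$
\frac1n\sum_{j=1}^n\big(p_j(t)-p_j^\star\big)\ge\frac1{100}\qquad\text{for }0\le t\le2^{2^{n/4}}-1 .
$$
With symmetric weights on the same graph, this average is at most $1/(1+t)$ [1, 13].

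## 7. Conclusion

For admissible parameters, the number $\kappa_i$ determines the worst-case behavior of the $n$-intertwined Markov model at every node reachable from a cycle. The transient decays as $t^{-\alpha_i}$, fluctuations of the rates cause errors of order $\varepsilon^{\alpha_i}$, and external infection causes errors of order $\eta^{\alpha_i/2}$. Each order is attained on every digraph at every such node.

Two questions remain open here. The first is the optimal dependence of the constants on $n$ and $L$. The second is the exact exponent when $A$ is fixed and only the node rates vary. Theorem 2 still applies in that setting, but our lower bounds use the freedom to choose the edge weights.

## A. Appendix

We prove the lemma used in Theorem 1, with the notation of Proposition 1. The idea of studying a Markov chain through its heaviest spanning tree comes from Freidlin and Wentzell [8, Chapter 6]. Here we use it to group the unlikely steps of a path and to assign disjoint cycles to the groups.

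**Lemma A.1.** *Let $U\subseteq\mathcal V$, and let $M$ be a nonnegative matrix on $U$ with row sums at most one. Suppose that, for $j,l\in U$, $M(j,l)>0$ only if $(l,j)\in\mathcal E$. Let $x\in(0,1)^U$ satisfy $\rho((I-X)^{-1}M)\le1$, and let $i\in U$.*

*Then there exist distinct nodes $i=j_0,\dots,j_h$ in $U$, an integer $0\le q\le\kappa_i$, and indices $0\le s_1<\dots<s_{q+1}=h+1$ with the following properties, where $j_{h+1}=\partial$ and $\Pi(s,s')=\prod_{k=s}^{s'-1}M(j_k,j_{k+1})$:*

*(i) $\Pi(0,s_1)\ge N^{-n}$;*

*(ii) $\Pi(s_\nu,s_{\nu+1})\ge N^{-2n}x_{j_{s_\nu}}$ for $\nu\in[q]$;*

*(iii) $M(j_h,\partial)\ge N^{-2n}x_{j_h}$.*

*Proof.* *Step 1: a heaviest tree.* Since $M\preceq(1-\min_jx_j)(I-X)^{-1}M$, we have $\rho(M)<1$ and hence $\det(I-M)>0$. Let $\tau$ be an acyclic map on $U$ of largest weight. There are at most $N^n$ maps on $U$, so Proposition 1 gives
$$
0<\det(I-M)\le N^n\omega(\tau).
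$$

Fix $j\in U$, and obtain $M'$ from $M$ by dividing row $j$ by $1-x_j$. Then $0\preceq M'\preceq(I-X)^{-1}M$. Hence $\rho(M')\le1$ and $\det(I-M')\ge0$. Multiplying row $j$ of $I-M'$ by $1-x_j$ gives the matrix $I-M$ with its $(j,j)$ entry reduced by $x_j$. Therefore
$$
\det(I-M)-x_j\det(I-M_{U\setminus\{j\}})\ge0 .
$$
By Proposition 1, every acyclic map $\tau'$ on $U\setminus\{j\}$ satisfies
$$
x_j\,\omega(\tau')\le N^n\omega(\tau). \tag{A.1}
$$

*Step 2: unlikely steps produce cycles.* Let $i=j_0,\dots,j_h,j_{h+1}=\partial$ be the $\tau$-orbit of $i$, and call $j_0,\dots,j_h$ the *spine*. An index $k\in\{0,\dots,h\}$ is *slow* if $M(j_k,j_{k+1})<1/N$.

For each slow $k$, choose $g_k\in U\cup\{\partial\}$ with $M(j_k,g_k)\ge1/N$. This is possible because the row has at most $N$ entries and sums to one. Redirecting $j_k$ to $g_k$ increases the weight of $\tau$, so the new map is not acyclic. Its cycle must use the redirected step. Thus $g_k\in U$, and the orbit $g_k,\tau(g_k),\dots$ contains $j_k$.

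Let $j_{l(k)}$ be the first spine node in this orbit. The orbit follows the spine from then on, so $l(k)\le k$. We obtain a cycle
$$
Z_k:\quad j_k\to g_k\to\dots\to j_{l(k)}\to j_{l(k)+1}\to\dots\to j_k ,
$$
where $g_k=j_{l(k)}$ and $l(k)=k$ are both allowed. All steps of $Z_k$ have positive weight. It meets the spine exactly in the segment with indices $l(k),\dots,k$. For each of its nodes off the spine, the $\tau$-orbit first meets the spine at $j_{l(k)}$. Consequently, if the intervals $[l(k),k]$ and $[l(k'),k']$ are disjoint, then $Z_k$ and $Z_{k'}$ are node-disjoint.

*Step 3: a joint bound for overlapping cycles.* Let $0\le s<s'\le h+1$, and suppose that every slow $k$ with $s<k<s'$ has $l(k)\le s$. We claim that
$$
\Pi(s,s')\ge N^{-2n}x_{j_s}. \tag{A.2}
$$
Define $\tau'$ on $U\setminus\{j_s\}$ by setting $\tau'(j_k)=g_k$ for these slow indices and $\tau'=\tau$ elsewhere.

Any cycle of $\tau'$ would have to use a redirected step. After such a step, however, the orbit follows unchanged steps to $j_{l(k)}$ and then along the spine to $j_s$, where it leaves the domain. Hence $\tau'$ is acyclic.

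For every $k$ with $s<k<s'$, slow or not, we have $M(j_k,\tau'(j_k))\ge1/N$. Therefore
$$
\omega(\tau')\ge\frac{N^{-n}\,\omega(\tau)}{\Pi(s,s')} .
$$
Combining this with (A.1) for $j=j_s$ proves (A.2).

*Step 4: choice of the indices.* Let $s_1$ be the smallest slow index. Given a slow index $s_\nu$, let $s_{\nu+1}$ be the smallest slow $k$ with $l(k)>s_\nu$. At the first stage where the required index does not exist, take the value $h+1$ and stop. This defines $q\ge0$ and $s_1<\dots<s_{q+1}=h+1$.

No index below $s_1$ is slow, and $s_1\le n$, which gives (i). Each pair $(s_\nu,s_{\nu+1})$ satisfies the hypothesis of Step 3, which gives (ii). The pair $(h,h+1)$ satisfies it vacuously, which gives (iii).

Finally, the intervals $[l(s_\nu),s_\nu]$, $\nu\in[q]$, are pairwise disjoint. By Step 2, the cycles $Z_{s_1},\dots,Z_{s_q}$ are node-disjoint, and each meets the spine in a segment. Reversing all steps of the spine and of these cycles gives a $q$-chain of $\mathcal G$ ending at $i$. Hence $q\le\kappa_i$. ∎
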